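# When MoM meets its limits: Exact rates for robust estimation of the Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-of-Means (MoM) estimators protect the Wasserstein distance against outliers. Staerman, Laforgue, Mozharovskyi and d'Alché-Buc introduced three of them and proved a rate $n^{-1/(d+2)}$ for two. In this work, we determine the worst-case risk of all three, up to constants, in every dimension $d\ge3$. With blocks of size $B$, a fraction $\gamma$ of which are polluted, it is
$$n^{-1/d}+(n\sqrt B)^{-1/(d+1)}+B^{-1}+\gamma B^{-1/2}.$$
The second term has no counterpart for a single mean. Against a proportion $\tau$ of outliers, the best block size gives exactly $n^{-1/d}+(\tau/n)^{1/(d+2)}+\tau^{2/3}$. We then replace the median by a balance of majority votes. This removes both middle terms without any knowledge of the support. The resulting rate $n^{-1/d}+\gamma/\sqrt B$ is minimax optimal for learning the distribution, at every block size. It recovers the rate of partial optimal transport when $B=1$, and improves on it when outliers come in groups.

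## 1 Introduction

The Wasserstein distance is a standard way of comparing distributions in Machine Learning, notably in generative modeling [2]. Its plug-in estimator converges at rate $n^{-1/d}$ when $d\ge3$ [3, 4], but one remote observation can ruin it. Staerman et al. [1] proposed to replace the expectations in its dual formulation by medians of means. Their main theorem bounds the expected error by $\kappa(\tau)n^{-1/(d+2)}$ when the proportion of outliers satisfies $\tau\lesssim n^{-2/(d+2)}$. The factor $\kappa(\tau)$ grows like $\tau^{-1/4}$ as $\tau\to0$. They left open the nonasymptotic analysis of their third estimator and of randomized blocks.

Better bounds follow from other work. We state them for $d\ge3$ and blocks of size $B$, a fraction $\gamma$ of which contain outliers. Uniform MoM inequalities [5, 6] (see also [7, eq. (2.7)]) give $n^{-1/d}+B^{-1/2}$, hence $n^{-1/d}+\sqrt\tau$. For a single mean, the Berry–Esseen theorem lowers the bias of MoM to $1/B$ [8], which leads to an error $\tau^{2/3}$ [9]. Minsker [7] made this argument uniform over a function class, obtaining $n^{-1/d}+1/B+\gamma/\sqrt B$. His result concerns a smoothed median with a known scale, and explicitly excludes the median itself.

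Outside the MoM family, partial optimal transport [10] and trimmed means [11] achieve $n^{-1/d}+\tau$. This is optimal for scattered outliers, but not when whole blocks are corrupted, as happens when each block comes from its own device. For that model, Qiao and Valiant [12] identified the optimal term $\gamma/\sqrt B$ on finite alphabets. On continuous domains, the term $\gamma\sqrt{\log(1/\gamma)/B}$ is obtained in [13] for VC families of sets. For Lipschitz functions it follows by applying [11, Theorem 3.1] to the block means.

We make three contributions.

- We find the exact order of the risk of the three estimators of [1], for all sample sizes, block sizes and contamination levels $\gamma\le1/4$ (Theorem 4). In particular, the bound of [7] is false for the true median, even without outliers.
- We introduce an estimator with risk $n^{-1/d}+\gamma/\sqrt B$ (Theorem 5). It has neither the bias $1/B$ nor the logarithmic factor. Its rate is never worse than those above. It beats all of them by an unbounded factor when, for instance, $\gamma=1/B\to0$ and $n$ is large.
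- We derive the best block size, and prove a uniform bound for randomized blocks (Corollaries 7 and 8).

## 2 Background and preliminaries

We write $\mu f=\int f\,d\mu$. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ constants depending only on $d$. Their values may change from line to line.

### 2.1 Wasserstein distance

Let $\mathcal B_L$ be the set of 1-Lipschitz functions on $\mathbb R^d$. The 1-Wasserstein distance is
$$\mathcal W(\mu,\nu)=\sup_{\phi\in\mathcal B_L}(\mu\phi-\nu\phi).$$
Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$, and put $w_n(\mu)=\mathbb E\,\mathcal W(\mu_n,\mu)$. By Jensen's inequality, $nw_n(\mu)$ is nondecreasing in $n$.

We use two classical facts about a compact set $\mathcal K$ of diameter at most 1. First, if $d\ge3$ and $\mu$ is supported in $\mathcal K$, then [3, 4]
$$w_n(\mu)\le C_dn^{-1/d}.\tag{1}$$
Second, let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathcal K$ vanishing at a fixed $x_0\in\mathcal K$. For $\eta\le1$, it contains an $\eta$-net $\mathcal N_\eta$ for the uniform norm with [16]
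$$\log|\mathcal N_\eta|\le C_d\eta^{-d}.\tag{2}$$

### 2.2 Median-of-Means

Let $n=KB$, and fix a partition of $\{1,\dots,n\}$ into blocks $I_1,\dots,I_K$ of size $B$. Given observed samples $\mathbf X$ and $\mathbf Y$ of size $n$, let $\bar\phi_{\mathbf X,k}$ and $\bar\phi_{\mathbf Y,k}$ be the means of $\phi$ over their $k$-th blocks. Set $\mathrm{MoM}_{\mathbf X}[\phi]=\operatorname{med}_k\bar\phi_{\mathbf X,k}$, taking the midpoint when there are two middle values. The estimators of [1] are
$$\begin{aligned}
\mathcal W_{\rm MoM}&=\sup_{\phi\in\mathcal B_L}\{\mathrm{MoM}_{\mathbf X}[\phi]-\mathrm{MoM}_{\mathbf Y}[\phi]\},\\
\mathcal W_{\rm MoU}&=\sup_{\phi\in\mathcal B_L}\operatorname{med}_{k,l}\{\bar\phi_{\mathbf X,k}-\bar\phi_{\mathbf Y,l}\},\\
\mathcal W_{\text{MoU-diag}}&=\sup_{\phi\in\mathcal B_L}\operatorname{med}_{k}\{\bar\phi_{\mathbf X,k}-\bar\phi_{\mathbf Y,k}\}.
\end{aligned}$$
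That paper also studies the one-sample error
$$\mathcal W(\hat\mu_{\rm MoM},\mu)=\sup_{\phi\in\mathcal B_L}|\mathrm{MoM}_{\mathbf X}[\phi]-\mu\phi|.$$

## 3 When medians meet Lipschitz functions

We measure contamination by the number of blocks it touches.

**Assumption 1.** The laws $\mu,\nu$ are supported in an unknown compact set $\mathcal K\subset\mathbb R^d$ of diameter at most $D$. The clean points $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ are independent. An adversary sees them and modifies at most $q$ of the $2K$ blocks arbitrarily. This produces the observed samples $\mathbf X=(\tilde X_i)$ and $\mathbf Y=(\tilde Y_i)$. We put $\gamma=q/K$.

If the two samples contain $\tau n$ outliers in total, as in [1], the assumption holds with $\gamma=\tau B$. If the outliers fill whole blocks, it holds with $\gamma=\tau$.

### 3.1 A vote-based estimator

MoM seeks a level $\theta$ with as many block means above it as below. The sign of $\bar\phi_{\mathbf X,k}-\theta$ has two defects: it is not centered at $\theta=\mu\phi$, and it is discontinuous in $\phi$. We instead let each observation cast a random vote, and take the expected outcome of the majority in each block.

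For $u\in[-1,1]^B$, let $\xi_1,\dots,\xi_B$ be independent signs with $\mathbb E\xi_i=u_i$, and set
$$M(u)=\mathbb E\operatorname{sign}(\xi_1+\dots+\xi_B),\qquad \operatorname{sign}(0)=0.$$
This is the multilinear extension of the majority function. It is odd and bounded by 1. On the open cube it is strictly increasing in each coordinate, by (9) below.

**Definition 2** (Median-of-Votes). Let $\Lambda$ be a smallest closed ball that is centered at a point of $\mathbf X$ and contains at least $K-q$ entire blocks of $\mathbf X$. Let $R$ be its radius and $\Pi$ the Euclidean projection onto it. We define $\mathrm{MoV}_{\mathbf X}[\phi]$ as the unique $\theta\in\phi(\Lambda)$ such that
$$\sum_{k=1}^K M\left(\Big(\frac{\phi(\Pi\tilde X_i)-\theta}{8R}\Big)_{i\in I_k}\right)=0.\tag{3}$$
If $R=0$, it is the only element of $\phi(\Lambda)$. Finally,
$$\mathcal W_{\rm MoV}=\sup_{\phi\in\mathcal B_L}\{\mathrm{MoV}_{\mathbf X}[\phi]-\mathrm{MoV}_{\mathbf Y}[\phi]\}.$$

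The arguments in (3) lie in $[-1/4,1/4]$. The sum is continuous and strictly decreasing in $\theta$, nonnegative at $\min\phi(\Lambda)$ and nonpositive at $\max\phi(\Lambda)$. The root therefore exists and is unique. The estimator is deterministic, and uses $q$ but not $D$.

### 3.2 Theoretical guarantees

Let $\mathcal E$ denote any of the following four errors: $\mathcal W(\hat\mu_{\rm MoM},\mu)$, or the absolute difference between $\mathcal W(\mu,\nu)$ and one of $\mathcal W_{\rm MoM}$, $\mathcal W_{\rm MoU}$, $\mathcal W_{\text{MoU-diag}}$. Define
$$\Delta=\frac1{n^{1/d}}+\frac1{(n\sqrt B)^{1/(d+1)}}+\frac1B+\frac\gamma{\sqrt B}.$$
We begin with a deviation bound. All proofs are in the Supplementary Material.

**Proposition 3.** Under Assumption 1, let $d\ge3$ and $\gamma\le1/4$. For every $x\ge0$, there is an event of probability at least $1-e^{-x}$, depending only on the clean points, on which
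$$\mathcal E\le C_dD\big(\Delta+\sqrt{x/n}\big).$$

Our first main result shows that no term can be improved.

**Theorem 4.** Let $d\ge3$ and $\gamma\le1/4$. For each of the four errors,
$$c_dD\,\Delta\ \le\ \sup\mathbb E\,\mathcal E\ \le\ C_dD\,\Delta,$$
where the supremum is over all laws and adversaries allowed by Assumption 1. The lower bound holds for all $\gamma\le1$. It uses at most $q$ outliers, with deterministic positions and values.

The lower bound thus also applies in the contamination model of [1].

The second term of $\Delta$ exceeds the first and the third when $n^{2/(2d+1)}<B<n^{2/d}$. The intuition is as follows. To move the median by $t$, it is enough to move the blocks whose means lie within $t$ of it. These blocks hold about $nt\sqrt B$ points. A Lipschitz function can be raised by $t$ at all of them, with little effect on its integral, as long as $nt\sqrt B\cdot t^d$ is small.

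Our second main result shows that voting removes both middle terms.

**Theorem 5.** Under Assumption 1, let $d\ge1$ and $\gamma\le1/5$. For every $x\ge1$, with probability at least $1-2e^{-x}$,
$$\sup_{\phi\in\mathcal B_L}|\mathrm{MoV}_{\mathbf X}[\phi]-\mu\phi|\le C\Big(w_n(\mu)+\frac{D\gamma}{\sqrt B}+D\sqrt{\frac xn}\Big).\tag{4}$$
In particular, for $d\ge3$,
$$\mathbb E\,|\mathcal W_{\rm MoV}-\mathcal W(\mu,\nu)|\le C_dD\Big(n^{-1/d}+\frac\gamma{\sqrt B}\Big).\tag{5}$$
Conversely, every estimator of $\mathcal W(\mu,\nu)$ has worst-case risk at least $D\gamma/(12\sqrt B)$. For $d\ge3$, the minimax risk of estimating $\mu$ in the distance $\mathcal W$ is of order $D(n^{-1/d}+\gamma/\sqrt B)$.

With $B=1$, (5) is the rate $n^{-1/d}+\tau$ of [10, 11], and the term $\tau$ cannot be lowered for scattered outliers. When outliers fill whole blocks, (5) divides this term by $\sqrt B$.

**Remark 6.** The constant in (4) does not depend on $d$, so MoV inherits any faster rate that the clean empirical measure enjoys. For estimating the number $\mathcal W(\mu,\nu)$, the lower bound $(n\log n)^{-1/d}$ of [15] shows that the first term of (5) is optimal to within a factor of at most $(\log n)^{1/d}$.

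## 4 Block-based estimators in practice

### 4.1 Choice of the block size

Suppose that the samples contain at most $\tau n$ outliers in total, at arbitrary positions, where $\tau n$ is an integer and $\tau<1/2$. For any $B\le n$, use $\lfloor n/B\rfloor$ blocks and discard the remaining points.

**Corollary 7.** Let $d\ge3$. For each of the four errors, the worst-case risk minimized over $B$ lies between $c_dD\rho$ and $C_dD\rho$, where
$$\rho=\max\big\{n^{-1/d},\ (\tau/n)^{1/(d+2)},\ \tau^{2/3}\big\}.$$
The upper bound is attained with $\sqrt B$ of order $\min(\rho/\tau,1/\rho)$.

With about $n^\alpha$ outliers, which is the parametrization of [1], there are three regimes.

| Number of outliers $n^\alpha$ | Exact rate |
|---|---|
| $\alpha\le1-\frac2d$ | $n^{-1/d}$ |
| $1-\frac2d\le\alpha\le1-\frac3{2d+1}$ | $n^{-(2-\alpha)/(d+2)}$ |
| $1-\frac3{2d+1}\le\alpha<1$ | $n^{-2(1-\alpha)/3}$ |

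In the last two regimes, the earlier bound for these estimators was $n^{-(1-\alpha)/2}$. That bound is polynomially loose for every $\alpha\in(1-2/d,1)$.

### 4.2 Randomized blocks

Following [17, 1], draw $N$ blocks after the contamination has taken place. Each consists of $B$ index pairs $(i,j)$, sampled uniformly with replacement from $\{1,\dots,n\}^2$. Let $\mathcal W_{\rm rand}$ be the supremum over $\phi\in\mathcal B_L$ of the median of the $N$ block means of $\phi(\tilde X_i)-\phi(\tilde Y_j)$. Concentration of such medians for a fixed kernel is studied in [18].

**Corollary 8.** Let $d\ge3$, $\tau B\le1/8$, $NB\ge n^{1+1/d}$ and $0\le x\le N/64$. With probability at least $1-3e^{-x}$,
$$|\mathcal W_{\rm rand}-\mathcal W(\mu,\nu)|\le C_dD\big(n^{-1/d}+B^{-1}+\tau\sqrt B+\sqrt{x/n}\big).$$

Enough resampling thus removes the second term of $\Delta$, and the intermediate regime with it.

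## 5 Conclusion and perspectives

We have found the exact rate of the MoM estimators of the Wasserstein distance for $d\ge3$, and a modification that is optimally robust at every block size. We have not determined the exact rate of MoM for $d\le2$. Our results are also purely statistical. For a given $\phi$, the sum in (3) can be evaluated in $O(nB)$ operations by convolution, and its root found by bisection. We give no algorithmic guarantee for the supremum over $\phi$.

# Supplementary Material

## A Technical proofs

By scaling, we take $D=1$. The function classes below are separable for the uniform norm on the support, so suprema over them may be treated as countable.

We start with a lemma in the spirit of the uniform MoM bounds of [5, 6]. It keeps track of the number of exceptional blocks.

**Lemma 9.** Let $V_1,\dots,V_n$ be i.i.d., and let $\mathcal H$ be a class of centered functions bounded by $\eta$ in absolute value. Put $\omega_N=\mathbb E\sup_{h\in\mathcal H}|N^{-1}\sum_{i\le N}h(V_i)|$. Let $J\in\{1,\dots,K\}$ and $x\ge0$. With probability at least $1-e^{-x}$, every $h\in\mathcal H$ has fewer than $J$ block means exceeding
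$$\omega_{JB}+\eta\sqrt{\frac{2(J\log(eK/J)+x)}{JB}}.$$

*Proof.* Fix $J$ blocks, and consider the supremum over $h$ of the mean of $h$ on their union. By McDiarmid's inequality, it exceeds $\omega_{JB}+u$ with probability at most $\exp(-JBu^2/(2\eta^2))$. Take a union bound over the at most $(eK/J)^J$ choices of blocks. If $J$ block means exceeded the threshold, so would their average. ∎

### A.1 Proof of Proposition 3

For $f:\mathcal K\to\mathbb R$, define from the clean points
$$h_f(x,y)=f(x)-f(y)-(\mu f-\nu f),\qquad Z_k(f)=\frac1B\sum_{i\in I_k}h_f(X_i,Y_i).$$

**Lemma 10.** Let $d\ge3$ and $\gamma\le1/4$. There is $A=A(d)$ such that, for every $t\ge A\Delta$, with probability at least $1-3e^{-cnt^2}$,
$$\#\{k:Z_k(\phi)>C_dt\}<(1/2-\gamma)K\quad\text{for all }\phi\in\mathcal L.$$

*Proof.* We take $A\ge40$. Put $p=t\sqrt B$, so that $Kp^2=nt^2$.

If $p>1$, apply Lemma 9 to $\{h_\phi:\phi\in\mathcal L\}$ with $\eta=2$, $J=\lceil K/4\rceil$ and $x=nt^2$. By (1), the threshold is at most $C_d(n^{-1/d}+B^{-1/2}+t)\le C_dt$. Fewer than $K/4$ blocks exceed it, which is enough.

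Suppose now that $p\le1$. The condition $t\ge A\Delta$ gives $tB\ge A$, $\gamma\le p/A$ and $t^{-d}\le np/A$. In particular $p\ge B^{-1/2}$. Since $d\ge3$,
$$p^{-d}=t^{-d}B^{-d/2}\le KpB^{1-d/2}/A\le Kp^2/A.\tag{6}$$
Let $\ell=\sqrt{\log(e/p)}$. Then $\ell\ge1$, $p\ell\le1$ and $p\ell^{d+1}\le C_d$.

*Step 1: one function.* For $\psi\in\mathcal L$, let $\sigma^2=\operatorname{Var}h_\psi(X_1,Y_1)\le1$. Set $\pi_\psi=\min(1,p/\sigma)$, with $\pi_\psi=1$ if $\sigma=0$. Thus $\pi_\psi\ge p$. We claim that
$$\mathbb P(Z_1(\psi)>t)\le\frac12-\frac{\pi_\psi}5,\qquad \mathbb P(|Z_1(\psi)-t|\le s)\le\frac st\,\pi_\psi\quad\text{for }s\ge t.\tag{7}$$

The Berry–Esseen theorem for i.i.d. summands holds with constant $1/2$ [19], and $|h_\psi|\le2$. So, for $\sigma>0$, the distribution function of $\sqrt BZ_1(\psi)/\sigma$ differs from the standard normal one, $\Phi$, by at most
$$\frac1{\sigma\sqrt B}=\frac{p/\sigma}{tB}\le\frac p{40\sigma}.$$

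If $\sigma\le p/2$, Chebyshev's inequality bounds the first probability in (7) by $1/4$. Otherwise, use $\Phi(y)\ge1/2+0.23y$ on $[0,2]$ at $y=p/\sigma$.

The second inequality is trivial if $\sigma\le p$. Otherwise, the probability is at most $(p/\sigma)(\sqrt{2/\pi}\,s/t+1/20)\le\pi_\psi s/t$.

*Step 2: a coarse net.* Let
$$G(\psi)=\frac1K\sum_k\mathbf 1\{Z_k(\psi)>t\}-\mathbb P(Z_1(\psi)>t).$$
By Hoeffding's inequality, $G(\psi)>p/20$ has probability at most $e^{-Kp^2/200}$. By (2) and (6), $\log|\mathcal N_p|\le C_dKp^2/A$. For $A$ large, we therefore have $G\le p/20$ on all of $\mathcal N_p$, except with probability $e^{-cKp^2}$.

*Step 3: a finer net.* For each $\psi\in\mathcal N_{p/\ell}$, fix $\psi_0\in\mathcal N_p$ within distance $p$. The variable $Z_1(\psi-\psi_0)$ is a centered mean of $B$ independent variables with range of length at most $4p$. Hoeffding's inequality gives
$$\mathbb P(|Z_1(\psi-\psi_0)|>3\ell t)\le2e^{-9\ell^2/8}\le p.$$
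If the indicators of $Z_1(\psi)>t$ and $Z_1(\psi_0)>t$ differ, then $|Z_1(\psi)-t|\le|Z_1(\psi-\psi_0)|$. By (7), they differ with probability at most $3\ell\pi_\psi+p\le4\ell\pi_\psi$. Bernstein's inequality yields
$$\mathbb P\big(G(\psi)-G(\psi_0)>\pi_\psi/20\big)\le e^{-cK\pi_\psi/\ell}\le e^{-cKp/\ell}.$$
By (2) and (6),
$$\log|\mathcal N_{p/\ell}|\le C_d\ell^dKp^2/A\le C_dKp/(A\ell).$$
For $A$ large, the union of these events has probability at most $e^{-cKp/\ell}\le e^{-cKp^2}$. Outside it and the exceptional event of Step 2, every $\psi\in\mathcal N_{p/\ell}$ satisfies
$$\frac1K\#\{k:Z_k(\psi)>t\}\le\frac12-\frac{\pi_\psi}5+\frac p{20}+\frac{\pi_\psi}{20}\le\frac12-\frac p{10}.\tag{8}$$

*Step 4: the remainder.* Every $\phi\in\mathcal L$ can be written $\psi+f$, where $\psi\in\mathcal N_{p/\ell}$ and $f$ is 2-Lipschitz with $\|f\|_\infty\le p/\ell$. Apply Lemma 9 to the functions $h_f$ for all such $f$, with $\eta=4p/\ell$ and $x=J=\lceil Kp/20\rceil$. By (1), the threshold is at most
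$$C_d(np)^{-1/d}+C\,\frac p\ell\cdot\frac\ell{\sqrt B}\le C_dt.$$
Except with probability $e^{-J}\le e^{-Kp^2/20}$, every such $f$ has fewer than $Kp/20$ blocks with $Z_k(f)>C_dt$.

Together with (8), this shows that fewer than $(1/2-p/20)K$ blocks have $Z_k(\phi)>(1+C_d)t$. Since $\gamma\le p/20$, the lemma follows. ∎

We now prove the proposition. Adding a constant to $\phi$ changes none of the quantities involved, so we may assume $\phi(x_0)=0$.

Contamination alters at most $\gamma K$ of the differences $\bar\phi_{\mathbf X,k}-\bar\phi_{\mathbf Y,k}$. On the event of Lemma 10, fewer than half of them exceed $\mu\phi-\nu\phi+C_dt$. The same holds for $-\phi$. Their median is therefore within $C_dt$ of $\mu\phi-\nu\phi$, uniformly in $\phi$. This handles $\mathcal W_{\text{MoU-diag}}$.

Applying the lemma to $(\mu,\delta_{x_0})$ and to $(\nu,\delta_{x_0})$ handles $\mathcal W(\hat\mu_{\rm MoM},\mu)$ and $\mathcal W_{\rm MoM}$.

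For $\mathcal W_{\rm MoU}$, split the $K^2$ pairs into the $K$ cyclic diagonals $\{(k,k+j\bmod K):k\le K\}$. Each diagonal has the same law as the main one and contains at most $q$ altered pairs. Apply the lemma to each diagonal and add up the counts.

The total failure probability is at most $3(K+2)e^{-cnt^2}\le9ne^{-cnt^2}$. Take $t=A'(\Delta+\sqrt{x/n})$. Since $n\Delta^2\ge n^{1/3}$, this probability is at most $e^{-x}$ for $A'=A'(d)$ large. ∎

### A.2 Proof of Theorem 4

The upper bound follows by integrating Proposition 3.

For the lower bound, we treat the terms of $\Delta$ in turn. Let $e_1$ be the first basis vector. We use the following fact: among $K$ independent events, each of probability at least $1/2$, a strict majority occurs with probability at least $1/4$.

**(a) The term $1/B$.** Take $\nu=\delta_0$ and $\mu=(1-\frac1{4B})\delta_0+\frac1{4B}\delta_{e_1}$, without outliers. Each block of $\mathbf X$ consists only of zeros with probability at least $3/4$. With probability at least $1/4$, a strict majority of the blocks do.

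In that case $\mathrm{MoM}_{\mathbf X}[\phi]=\phi(0)$ for all $\phi$, and the three estimators vanish. All four errors equal $1/(4B)$.

**(b) The first two terms.** Let $s_0=\max\{n^{-1/d},(n\sqrt B)^{-1/(d+1)}\}$. Then
$$s_0\le n^{-1/(d+1)},\qquad ns_0^d\min(1,s_0\sqrt B)\le1.$$
By (a), we may assume $s_0B\ge A$ for a constant $A=A(d)\ge1$ of our choice. Then $B\ge An^{1/(d+1)}$, and we choose $A$ so that this forces $ne^{-B/16}\le1/2$.

Let $\lambda$ be the uniform law on $Q=[0,1]^d$, and take
$$\mu=\tfrac12\lambda+\tfrac12\delta_{3e_1},\qquad\nu=\tfrac12\lambda+\tfrac12\delta_{2e_1},$$
without outliers. Then $\mathcal W(\mu,\nu)=1/2$. Rescaling the support to diameter 1 only affects $c_d$.

Let $1/2+z_k$ be the fraction of the $k$-th block of $\mathbf X$ located at $3e_1$. Put $s=s_0/16$. Let $S$ be the set of points of $\mathbf X$ that lie in $Q$ and belong to a block with $0\le z_k\le s$. Define
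$$\phi(y)=(s-\operatorname{dist}(y,S))_+\ \text{ for }y\in Q,\qquad\phi(2e_1)=0,\qquad\phi(3e_1)=1,$$
with $\phi=0$ on $Q$ if $S$ is empty. This function is 1-Lipschitz, so it extends to an element of $\mathcal B_L$.

Every block with $z_k\ge0$ satisfies $\bar\phi_{\mathbf X,k}\ge1/2+s/2$. This is clear if $z_k>s$. Otherwise the block mean equals $1/2+z_k+(1/2-z_k)s$, which is at least $1/2+s/2$.

Each atom of the law $\mathrm{Bin}(B,1/2)$ has mass at most $B^{-1/2}$. Hence
$$\mathbb P(0\le z_1\le s)\le\min\{1,(sB+1)/\sqrt B\}\le2\min(1,s_0\sqrt B).$$
It follows that
$$\mathbb E\,\lambda(\phi>0)\le(2s)^d\,\mathbb E|S|\le2\cdot8^{-d}\le1/256.$$
By Markov's inequality and the symmetry of the $z_k$, with probability at least $1/8$ we have both $\lambda(\phi>0)\le1/8$ and a strict majority of blocks with $z_k\ge0$.

Condition on such an $\mathbf X$. The variables $\phi(Y_i)$ are independent, lie in $[0,s]$ and have mean at most $s/16$. By Hoeffding's inequality, all the means $\bar\phi_{\mathbf Y,l}$ are at most $s/4$, except with probability $Ke^{-B/16}\le1/2$.

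On the resulting event, of probability at least $1/16$, each of the three estimators is at least $1/2+s/4$. Moreover, $\mathrm{MoM}_{\mathbf X}[\phi]-\mu\phi\ge s/2-s/16$. Thus $\mathbb E\,\mathcal E\ge s/64$ for all four errors.

**(c) The term $\gamma/\sqrt B$.** If $\gamma<4/\sqrt B$, this term is at most $4/B$. If $\gamma<4/\sqrt K$, it is at most $4n^{-1/d}$. By (a) and (b), we may assume that neither holds.

Take $\mu=(\delta_0+\delta_{e_1})/2$, $\nu=\delta_0$ and $\phi(y)=\langle y,e_1\rangle$. In each of the first $q$ blocks of $\mathbf X$, replace one point by $Be_1$. Call a block high if its mean exceeds $1/2+\gamma/(10\sqrt B)$.

The modified blocks are high. By the Berry–Esseen theorem, any other block is high with probability at least
$$1-\Phi(\gamma/5)-\frac1{2\sqrt B}\ge\frac12-\frac\gamma4.$$
The expected fraction of high blocks is therefore at least $\gamma+(1-\gamma)(1/2-\gamma/4)\ge1/2+\gamma/4$. By Hoeffding's inequality, they form a strict majority with probability at least $1-e^{-K\gamma^2/8}\ge1/2$. All four errors are then at least $\gamma/(10\sqrt B)$. ∎

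### A.3 Proof of Theorem 5

For indicator functions, block sums are exactly binomial, a fact exploited in [12]. Random votes restore this property for real-valued functions. The remaining task is to control the supremum over $\phi$ without losing a factor $\sqrt B$. Part (i) below does so by showing that the gradient of $M$ is almost parallel to $\mathbf 1=(1,\dots,1)$.

**Lemma 11.**

(i) For $u,v\in[-1/2,1/2]^B$,
$$|M(u)-M(v)|\le\frac C{\sqrt B}\Big(\Big|\sum_i(u_i-v_i)\Big|+\|u-v\|_2\Big).$$

(ii) If $0\le a\le1/(4\sqrt B)$, then $M(a\mathbf 1)\ge ca\sqrt B$.

(iii) If $a\ge0$ and $B^{-1}\sum_iu_i\le-a/2$, then $M(u)\le-1+2e^{-Ba^2/8}$.

*Proof.* Let $T_i=\sum_{l\ne i}\xi_l$. Conditioning on $\xi_i$ and using Fourier inversion,
$$\begin{aligned}\partial_iM(u)&=\mathbb P(T_i=0)+\tfrac12\mathbb P(|T_i|=1)\\&=\frac1{2\pi}\int_{-\pi}^\pi(1+\cos y)\prod_{l\ne i}(\cos y+\mathrm iu_l\sin y)\,dy.\end{aligned}\tag{9}$$
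On $[-1/2,1/2]^B$, each factor of the product has modulus at most $e^{-(3/8)\sin^2y}$. Hence $|\partial_iM|\le C/\sqrt B$.

For $i\ne j$, the two products differ by $\mathrm i(u_j-u_i)\sin y$ times the product over $l\ne i,j$. Hence
$$|\partial_iM-\partial_jM|\le\frac1\pi\int_{-\pi}^\pi|\sin y|\,e^{-(3/8)(B-2)\sin^2y}dy\le\frac CB.$$
For $z=u-v$, write
$$\langle\nabla M,z\rangle=\partial_1M\sum_iz_i+\sum_i(\partial_iM-\partial_1M)z_i.$$
Using $\|z\|_1\le\sqrt B\|z\|_2$ and integrating along the segment from $v$ to $u$ proves (i).

Let $r=\lfloor(B-1)/2\rfloor$. By the first line of (9),
$$\frac d{da}M(a\mathbf 1)=B\binom{B-1}r2^{-(B-1)}(1-a^2)^r.$$
This is at least $c\sqrt B$ when $a^2\le1/(16B)$. Since $M(0)=0$, (ii) follows.

Finally, $M(u)\le-1+2\mathbb P(\sum_i\xi_i\ge0)$, and Hoeffding's inequality gives (iii). ∎

We also need Maurer's contraction inequality [20]. Let $\psi_k$ be real functions and $\Psi_k$ vector-valued functions on a countable set, with $|\psi_k(g)-\psi_k(g')|\le\|\Psi_k(g)-\Psi_k(g')\|_2$ for all $g,g'$. Then, for independent Rademacher signs,
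$$\mathbb E\sup_g\sum_k\varepsilon_k\psi_k(g)\le\sqrt2\,\mathbb E\sup_g\sum_{k,j}\varepsilon_{kj}\Psi_k(g)_j.\tag{10}$$

Let $\mathcal G_L$ be the set of $L$-Lipschitz functions $g:\mathcal K\to[-1/4,1/4]$ with $\mu g=0$.

**Lemma 12.** Let $\gamma\le1/5$, $L>0$, $x\ge1$ and $b=Lw_n(\mu)+\gamma/\sqrt B+\sqrt{x/n}$. There is an absolute constant $C_*$ such that the following holds with probability at least $1-e^{-x}$.

Suppose that $g\in\mathcal G_L$, $|u|\le1/4$ and $v\in[-1,1]^n$ satisfy $v_i=g(X_i)-u$ outside at most $2q$ blocks, and that $\sum_kM(v_{I_k})=0$. Then $|u|\le C_*b$.

*Proof.* We may assume $C_*b<1/4$. For $0\le a\le1/4$, define the nonincreasing function
$$F(a)=\sup_{g\in\mathcal G_L}\frac1K\sum_kM\big((g(X_i)-a)_{i\in I_k}\big).$$
It suffices to show that $F(C_*b)<-4\gamma$ with the stated probability. Indeed, changing $2q$ blocks changes the average by at most $4\gamma$. So $u>C_*b$ would give $0\le F(u)+4\gamma<0$. The case $u<-C_*b$ is symmetric, because $M$ is odd and $\mathcal G_L=-\mathcal G_L$.

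Let $C_0$ be a large absolute constant.

*Case 1: $a:=C_0b\le1/(4\sqrt B)$.* Since $M$ is multilinear and $\mu g=0$, each summand in $F(a)$ has expectation exactly $-M(a\mathbf 1)$. Symmetrize, and then apply Lemma 11(i) and (10) conditionally on the sample. This gives
$$\mathbb EF(a)+M(a\mathbf 1)\le\frac C{K\sqrt B}\,\mathbb E\Big[\sup_g\sum_k\varepsilon_k\sum_{i\in I_k}g(X_i)+\sup_g\sum_{i=1}^n\varepsilon_i'g(X_i)\Big].$$
Both sums are symmetrizations of $\sum_ig(X_i)$, viewed as a sum of independent centered terms. By desymmetrization, each expected supremum is at most $2\,\mathbb E\sup_g|\sum_ig(X_i)|\le2nLw_n(\mu)$.

One block changes $F(a)$ by at most $2/K$. By McDiarmid's inequality and Lemma 11(ii), with probability at least $1-e^{-x}$,
$$F(a)\le\sqrt B\big(-cC_0b+CLw_n(\mu)+\sqrt{2x/n}\big)\le-5\sqrt B\,b<-4\gamma,$$
provided $C_0$ is large enough. Any $C_*\ge C_0$ then works.

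*Case 2: $B^{-1/2}<4C_0b$.* Apply Lemma 9 to $\mathcal G_L$ with $J=\lceil K/20\rceil$, noting that $w_{JB}(\mu)\le20w_n(\mu)$. With probability at least $1-e^{-x}$, every $g$ has fewer than $K/20$ block means above
$$20Lw_n(\mu)+CB^{-1/2}+C\sqrt{x/n}\le C_1b,$$
where $C_1$ is absolute.

Take $C_*=\max(2C_1,24C_0)$ and $a=C_*b$, so that $a\sqrt B\ge6$. By Lemma 11(iii), each of the other blocks contributes at most $-1+2e^{-9/2}<-0.95$. Hence
$$F(a)\le-0.95^2+0.05<-0.8\le-4\gamma.\qquad∎$$

**Proof of (4).** Let $b_0=w_n(\mu)+\gamma/\sqrt B+\sqrt{x/n}$. For each integer $j\ge0$, apply Lemma 12 with $L=2^j$ and with $x+j$ in place of $x$. The corresponding $b$ is at most $2^jb_0$. All these events hold together with probability at least $1-2e^{-x}$, and we work on their intersection.

A unit ball centered at an unmodified point contains every unmodified block, so $R\le1$. Also, $\Lambda$ contains at least $K-2q>0$ unmodified blocks, so it meets $\mathcal K$.

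We first bound the effect of the projection. The function $f_0=\operatorname{dist}(\cdot,\Lambda)$ is 1-Lipschitz, takes values in $[0,1]$ on $\mathcal K$, and vanishes on at least $K-2q$ clean blocks. Use the event with $j=0$, taking $g=(f_0-\mu f_0)/4$, $u=-\mu f_0/4$ and $v=0$. It gives $\mu f_0\le4C_*b_0$.

Now fix $\phi\in\mathcal B_L$, and put $f=\phi\circ\Pi$ and $\theta=\mathrm{MoV}_{\mathbf X}[\phi]$. The function $f$ is 1-Lipschitz, and $|\mu f-\mu\phi|\le\mu f_0$.

If $R=0$, then $\theta=\mu f$. Otherwise, choose $j\ge0$ with $1/R\le2^j<2/R$, and set
$$g=\frac{f-\mu f}{8R},\qquad u=\frac{\theta-\mu f}{8R},\qquad v_i=\frac{f(\tilde X_i)-\theta}{8R}.$$
The values of $f$, as well as $\mu f$ and $\theta$, lie in the interval $\phi(\Lambda)$, whose length is at most $2R$. Thus $g\in\mathcal G_{2^j}$ and $|u|\le1/4$. By (3), Lemma 12 applies and gives
$$|\theta-\mu f|\le8R\,C_*2^jb_0\le16C_*b_0.$$
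Altogether $|\theta-\mu\phi|\le20C_*b_0$, which is (4). Integrating (4) for both samples and using (1) gives (5).

**Optimality.** We use the two-point argument of [12]. Assume $q\ge1$, and put $\delta=\gamma/(3\sqrt B)$. Let $\mu^0$ and $\mu^1$ be the laws on $\{0,e_1\}$ giving mass $1/2$ and $1/2+\delta$ to $e_1$, and let $\nu$ be the point mass at 0.

Since $\mathrm{KL}(\mu^1\|\mu^0)\le4\delta^2$, Pinsker's inequality bounds the total variation distance between the two block laws by $\delta\sqrt{2B}\le\gamma/2$. Couple the two samples optimally, block by block. By Markov's inequality, they differ in at most $q$ blocks with probability at least $1/2$.

On that event, the adversary can turn the sample from $\mu^1$ into the sample from $\mu^0$. The targets differ by $\delta$, whether one estimates $\mathcal W(\mu,\nu)$ or $\mu$ itself. One of the two risks is therefore at least $\delta/4=\gamma/(12\sqrt B)$.

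For estimating $\mu$ with $d\ge3$, the lower bound $c_dn^{-1/d}$ holds without outliers [14]. For the matching upper bound, let $\tilde\mu$ minimize $\sup_{\phi\in\mathcal B_L}|\mathrm{MoV}_{\mathbf X}[\phi]-\tilde\mu\phi|$ over probability measures on $\Lambda$. A minimizer exists by weak compactness and lower semicontinuity.

The image of $\mu$ under $\Pi$ is a competitor, and $\mathrm{MoV}_{\mathbf X}[\phi]=\mathrm{MoV}_{\mathbf X}[\phi\circ\Pi]$. So the minimum is at most the left side of (4). By the triangle inequality, $\mathcal W(\tilde\mu,\mu)$ is at most twice that quantity. ∎

### A.4 Proof of Corollary 7

At least $n/2$ points of each sample are kept. With $q=\tau n$, we thus have $\tau B\le\gamma\le2\tau B$.

*Lower bound.* If $q>K$, a remote outlier in every block of $\mathbf X$ makes the worst-case risk infinite. Otherwise, Theorem 4 bounds the risk below by $c_d(n^{-1/d}+u+B^{-1}+v)$, where $u=(n\sqrt B)^{-1/(d+1)}$ and $v=\tau\sqrt B$. The identities $u^{d+1}v=\tau/n$ and $B^{-1}v^2=\tau^2$ give
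$$\max(u,v)\ge(\tau/n)^{1/(d+2)},\qquad\max(B^{-1},v)\ge\tau^{2/3}.$$

*Upper bound.* Let $\beta=\min(\rho/\tau,1/\rho)$, with $\beta=1/\rho$ if $\tau=0$. The definition of $\rho$ gives
$$\beta^2\le n,\qquad\tau\beta^2\le1,\qquad\tau\beta\le\rho,\qquad\beta^{-2}\le\rho,\qquad(n\beta)^{-1}\le\rho^{d+1}.$$
If $\beta^2\ge8$, take $B=\lfloor\beta^2/8\rfloor$. Then $\gamma\le1/4$ and $\Delta\le C\rho$, so Theorem 4 concludes.

Otherwise $\rho>1/8$, and we take $B=1$. Fewer than half of the values entering any median are altered. Each median then lies between two clean values, so $\mathcal E\le2\le16\rho$. ∎

### A.5 Proof of Corollary 8

Condition on the clean and observed samples. The drawn indices select from the clean points two independent samples of size $NB$, with laws $\mu_n$ and $\nu_n$. The estimator $\mathcal W_{\rm rand}$ is $\mathcal W_{\text{MoU-diag}}$ computed on a modification of these samples.

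The number of modified blocks is a sum of $2N$ independent indicators, and its mean is at most $N\tau B$. By Hoeffding's inequality, it is at most $N\tau B+\sqrt{Nx}\le N/4$, except with probability $e^{-x}$.

Apply Proposition 3 with sample size $NB$ and $q=\lfloor N\tau B+\sqrt{Nx}\rfloor$. The condition $NB\ge n^{1+1/d}$ makes the first two terms of $\Delta$ at most $n^{-1/d}$. So, with conditional probability at least $1-2e^{-x}$,
$$|\mathcal W_{\rm rand}-\mathcal W(\mu_n,\nu_n)|\le C_d\big(n^{-1/d}+B^{-1}+\tau\sqrt B+\sqrt{x/n}\big).$$

By (1) and McDiarmid's inequality, $\mathcal W(\mu_n,\mu)+\mathcal W(\nu_n,\nu)\le C_dn^{-1/d}+\sqrt{x/n}$ with probability at least $1-e^{-x}$. The triangle inequality completes the proof. ∎
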